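# Inadmissibility of the Empirical Mean Residual Life Function and Safe Smoothing under Cramér–von Mises Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the mean residual life function on the whole support, with squared error integrated against the underlying distribution. For each sample size $n\ge3$ we give an explicit estimator that keeps the mean value property and has strictly smaller risk than the empirical estimator under every continuous distribution with finite variance. We then show that any estimator, for instance a transformed kernel estimator, can be modified to have the same domination property. Under a tail condition satisfied by the gamma, half-normal and lognormal laws, and by Weibull laws of shape at most 2, the modification keeps all of that estimator's first-order advantage. At such laws the ratio of its risk to the empirical risk can tend to zero. No dominating sequence has a vanishing risk ratio at a law with bounded support, a Weibull law of shape above 2, or a Pareto-type law of index above 2.

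## 1 Introduction

The expected remaining life of a unit that has reached a given age is a basic summary in reliability, survival analysis and insurance. It is often wanted at high ages, where few observations remain. A comparison of estimators should therefore cover the whole support, including the right tail.

Let $X_1,\dots,X_n$ be independent with a continuous distribution function $F$, whose support has endpoints $\omega'<\omega''$. Write $S=1-F$ and $\mathbb S(t)=\int_t^\infty S(x)\,dx$. The mean residual life (MRL) function is
$$m(t)=E(X-t\mid X>t)=\mathbb S(t)/S(t),\qquad t<\omega''.$$
Let $N(t)$ be the number of observations above $t$, and let $S_n$ and $\mathbb S_n$ be the empirical versions of $S$ and $\mathbb S$. The empirical MRL function is $m_n=\mathbb S_n/S_n$. Here and below, $0/0=0$. Its large-sample theory is due to Yang [20], Hall and Wellner [13], and Csörgő and Zitikis [9].

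Smooth competitors were proposed by Guillamón *et al.* [11], Chaubey and Sen [7], and Abdous and Berred [1], among others. Fauzi and Maesono [10] removed boundary effects by smoothing through a bijection $g$ from the real line onto the support. Their first estimator is the MRL function of a distribution. Their second, with a symmetric kernel $K$ and a bandwidth $h$, can be written as
$$\widetilde m_{X,2}(t)=\frac{\int\mathbb S_n(g(g^{-1}(t)+hu))K(u)\,du}{\int S_n(g(g^{-1}(t)+hu))K(u)\,du},\tag{1}$$
and it has the mean value property $\widetilde m_{X,2}(\omega')+\omega'=\bar X$. Their pointwise expansions show only a second-order gain. In their simulations, however, both estimators had smaller integrated error than $m_n$ for every distribution tried, often by a factor of two or more, with large differences in the tail.

This raises two questions. Can an estimator be better than $m_n$ for *every* distribution at a fixed sample size? If so, can it also keep large gains of the kind seen in those simulations?

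The supremum distance is too strong for these questions. For exponential data, $m$ is constant, while $m_n$ falls to zero, and so does (1) with $g=\exp$ and a compactly supported kernel. We use the Cramér–von Mises risk
$$R(\widehat m,F)=E\|\widehat m-m\|^2,\qquad \|f\|^2=\int f^2\,dF.$$
This norm suits the problem because $\|m\|^2=\operatorname{Var}X$; see Pyke [18] and Hall and Wellner [12].

For the distribution function there is a classical theory. Aggarwal [2] found the best invariant estimators, Read [19] obtained asymptotic improvements by interpolation, and Brown [5] and Yu [21] proved inadmissibility results for continuous distributions. On the other side, Cohen and Kuo [8] proved admissibility of the empirical distribution function when the integrating measure is fixed, and Meeden *et al.* [16] gave admissible estimators of many functionals. The MRL function is not invariant under monotone transformations, and the risk of $m_n$ depends strongly on the tail. We know of no published distribution-free domination result for it.

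In this article we answer the first question affirmatively for $n\ge2$, and with the mean value property for $n\ge3$. The answer to the second question depends on the tail. We use two conditions.

**C1.** $F$ is continuous and has finite variance.

**C2.** The transformation $q(y)=F^{-1}(1-e^{-y})$ has a positive continuous derivative $w$ on some interval $[y_1,\infty)$, $y_1\ge1$. For some $A\ge1$ and $0<\gamma<1$,
$$A^{-1}\sqrt{y/z}\le \frac{w(z)}{w(y)}\le A\exp(z^\gamma-y^\gamma),\qquad y_1\le y\le z.$$

All domination statements use C1 alone. Condition C2 is used only to show that the gain of a competitor is retained. Since $1/w(y)$ is the hazard rate at age $q(y)$, it asks for a regular tail that is no lighter than Gaussian and is lighter than Pareto.

Section 2 gives the explicit dominating estimator, Section 3 treats arbitrary competitors, and Section 4 contains examples. The proofs are in the appendices.

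## 2 An estimator that dominates the empirical mean residual life function

We begin with an exact risk formula. Put
$$\mu_j=\int m^2(t)\Pr\{N(t)=j\}\,dF(t),\qquad \rho_n(F)=\int\frac{m^2}{1+nS}\,dF.$$
The numbers $\mu_0,\dots,\mu_n$ are positive and add up to $\operatorname{Var}X$.

**Theorem 2.1.** *Assume C1. For constants $e_1,\dots,e_n$, the estimator that equals $(1-e_k)m_n(t)$ when $N(t)=k\ge1$, and zero when $N(t)=0$, has risk*
$$\mu_0+\sum_{k=1}^n e_k^2\mu_k+\sum_{k=1}^n\frac{(1-e_k)^2}{k^2}\sum_{j<k}\mu_j.\tag{2}$$
*In particular, $R(m_n,F)\le6\rho_n(F)$.*

Thus bias and variance are expressed through the same unknown numbers. Shrinking at count $k$ costs $e_k^2\mu_k$ and saves a multiple of each $\mu_j$ with $j<k$. The saving at one count can therefore pay for the bias at smaller counts. Nothing pays for the largest count at which we shrink, so a correction of another kind is needed to start the process.

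Let $n\ge3$ and $u_k=1/(k+1)-1/n$. Let $G_n$ be the average of $|X_i-X_j|/2$ over all pairs among the $n-1$ largest observations. Define
$$\check m_n(t)=\begin{cases}m_n(t),&N(t)=n,\\[2pt] m_n(t)+G_n/(12n^2),&N(t)=n-1,\\[2pt] (1-u_k/4)\,m_n(t),&N(t)=k\le n-2.\end{cases}\tag{3}$$

**Theorem 2.2.** *For every $n\ge3$ and every $F$ satisfying C1,*
$$\Gamma_n(F):=R(m_n,F)-R(\check m_n,F)\ge\frac1{100}\sum_{j=0}^{n-2}u_j^2\mu_j>0.\tag{4}$$

**Remark 2.3.** We have $\check m_n(t)+t=\bar X$ for $t<\min_iX_i$. Moreover, $t+\check m_n(t)$ is nondecreasing. Between observations the slope of $\check m_n$ is at least $-1$. When $N$ drops to $k\ge1$ at $t$, the inequality $G_n\le m_n$ on $\{N=n-1\}$ gives
$$\check m_n(t)\ge\Big(1+\frac3{4k}\Big)m_n(t-)\ge\check m_n(t-).$$
Also, $\check m_n$ is right-continuous, positive before $\max_iX_i$, and zero afterwards. For positive data it is therefore itself an MRL function, by the characterization in [12]. It combines the structural properties of the two estimators in [10], although it is not continuous.

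**Remark 2.4.** For $n\ge4$, (4) implies
$$\int_{\{S\le1/4\}}\frac{m^2}{(1+nS)^2}\,dF\le400\,\Gamma_n(F),\qquad \int m^2F^2\,dF\le100\,n^4\,\Gamma_n(F).\tag{5}$$
The first bound follows from Jensen's inequality for $x\mapsto(1/(x+1)-1/n)_+^2$. The second uses $u_j\ge n^{-2}$ and $\Pr\{N(t)\le n-2\}\ge F^2(t)$.

Suppose that $S$ is regularly varying with index $-\alpha$, where $\alpha>2$. By Karamata's theorem [4], $M(s)=m(F^{-1}(1-s))$ is regularly varying at zero with index $-1/\alpha$, and
$$\rho_n(F)\asymp\int_0^{1/n}M^2(s)\,ds\asymp M^2(1/n)/n.\tag{6}$$
For such tails, (5) shows that $\check m_n$ removes a fixed positive fraction of the empirical risk.

The two remaining sample sizes can also be settled.

**Theorem 2.5.** *For the risk $R$ and the class of distributions satisfying C1, $m_n$ is admissible if and only if $n=1$.*

## 3 Safe versions of an arbitrary estimator

Let $(\widehat m_n)$ be any sequence of estimators, jointly measurable in the data and in $t$. We shall replace $\check m_n$ by this competitor on a long part of the tail when validation clearly favours it. Selection by hold-out data is a standard idea [3], but it normally leaves a positive remainder in the risk bound. Here the remainder is made smaller than $\Gamma_n(F)$ for all $F$ simultaneously.

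For $n$ below an absolute constant $n_*$, fixed in the proof, put $m_n^*=\check m_n$. For $n\ge n_*$, write
$$L=\log n,\qquad\eta=1/\log L.$$
Split the sample by index into parts $\mathcal D_0,\dots,\mathcal D_3$ of sizes
$$n_0=\lfloor n/L^4\rfloor,\qquad n_2=n_3=\lfloor\eta^8n\rfloor,\qquad n_1=n-n_0-n_2-n_3.$$
Then $n_1/n\to1$. Let $S^{(i)}$ be the empirical survival function of $\mathcal D_i$.

*The window.* Put $s_j=2^j\lceil L^3\rceil/n_0$. Let $J$ be the largest $j$ with $s_j\le\exp(-\eta^{-20})$, and $j_*$ the smallest $j$ with $s_j\ge L^{40}/n$. For $0\le j\le J$, let $t_j$ be the $(n_0s_j+1)$-th largest point of $\mathcal D_0$. Set
$$\tau=t_0,\quad I=[t_J,t_{j_*}],\quad d_j=t_{j-1}-t_j,\quad d=\max_{1\le j\le J}d_j,\quad v=\frac1n\sum_{j=1}^Jd_j^2.$$
Let $\mathcal A$ be the event
$$d\le Ld_1\quad\text{and}\quad d^2\le\eta^{16}nv.\tag{7}$$
The first inequality ensures that the gain of $\check m_n$ in the extreme tail is not too small. The second says that many scales contribute to the error.

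*The candidate.* For $t\in I$ and $i=1,2$, put $Z_i(t)=\int_t^\tau S^{(i)}(x)\,dx/S^{(i)}(t)$. Compute $\widehat m_{n_1}$ from $\mathcal D_1$. Let $P(t)$ be the point nearest to $\widehat m_{n_1}(t)$ in the interval with endpoints
$$Z_1(t)\pm L^2d\big/\sqrt{nS^{(0)}(t)}.\tag{8}$$

*The validation.* Put
$$T=\frac1{n_3}\sum_{x\in\mathcal D_3\cap I}\big[(Z_1(x)-Z_2(x))^2-(P(x)-Z_2(x))^2\big].$$
On the event $\mathcal S=\mathcal A\cap\{T>\eta v\}$, define $m_n^*=P$ on $I$ and $m_n^*=\check m_n$ off $I$. Outside $\mathcal S$, define $m_n^*=\check m_n$. In either case $m_n^*(t)+t=\bar X$ for $t<\min_iX_i$.

**Theorem 3.1.** *The following statements hold for every competitor $(\widehat m_n)$.*

*(a) For every $n\ge3$ and every $F$ satisfying C1,*
$$R(m_n^*,F)\le R(m_n,F)-\tfrac12\Gamma_n(F)<R(m_n,F).$$

*(b) If $F$ satisfies C1 and C2, then $R(m_n^*,F)\le R(\widehat m_{n_1},F)+o(R(m_n,F))$, and*
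$$\limsup_{n\to\infty}\frac{R(m_n^*,F)}{R(m_n,F)}\le\min\Big\{1,\ \limsup_{n\to\infty}\frac{R(\widehat m_n,F)}{R(m_n,F)}\Big\}.\tag{9}$$

**Remark 3.2.** The competitor may be oversmoothed, based on a wrong model, or inconsistent. The conclusion resembles that of James and Stein [15]: the estimator is better everywhere, and can be much better at chosen targets. The constants above were selected for the proof, and $n_*$ is very large. The theorem shows what is attainable and is not a tuning recommendation.

Some restriction on the tail is necessary in (b), on both the light and the heavy side.

**Theorem 3.3.** *Let $F$ satisfy C1 and one of the following:*

*(i) $\int_a^{\omega''}m(t)\,dt<\infty$ for some $a<\omega''$;*

*(ii) $S$ is regularly varying with index $-\alpha$, where $\alpha>2$.*

*Suppose that, for all large $n$, the estimator $m_n^\dagger$ has risk at most that of $m_n$ under every distribution satisfying C1. Then*
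$$\liminf_{n\to\infty}R(m_n^\dagger,F)/R(m_n,F)>0.$$

**Remark 3.4.** Fix $F$ satisfying C1, and take its own MRL function as the competitor. If $F$ satisfies C2, Theorem 3.1 gives a dominating sequence whose risk ratio at $F$ tends to zero. Under (i) or (ii) there is no such sequence, so no construction can give both (a) and (9) at $F$ for all competitors.

## 4 Examples

### 4.1 The transformed kernel estimator

Estimator (1) is a weighted average of values of $m_n$. When $m$ is constant, a large bandwidth can therefore give a first-order gain.

**Theorem 4.1.** *Let $F$ be exponential with mean $\theta$. In (1), take $g=\exp$, a symmetric probability density $K$, and $h=(\log n)^{-a}$ with $0<a<1$. Then*
$$R(m_n,F)=\frac{\theta^2}{n+1}\Big(1+\sum_{k=1}^n\frac1k\Big),\qquad R(\widetilde m_{X,2},F)=O\Big(\frac{\theta^2}{nh}\Big).$$

By Theorem 3.1, the safe version of this estimator strictly dominates $m_n$ under C1 for every $n\ge3$, and its risk ratio tends to zero at every exponential law.

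### 4.2 Standard life distributions

For large $y$ we have $w(y)\asymp1$ for gamma laws, $w(y)\asymp y^{-1/2}$ for half-normal laws, and $w(y)\asymp y^{1/\alpha-1}$ for Weibull laws of shape $\alpha$. For lognormal laws, $w(y)\asymp y^{-1/2}e^{c\sqrt y}$ with $c>0$, so C2 holds with $\gamma=3/4$. The orders below follow from (2), (6) and (19), and the last column follows from Remark 3.4.

| Distribution | Order of $R(m_n,F)$ | Dominating sequence with risk ratio tending to zero |
|---|---|---|
| Uniform, beta, Weibull with $\alpha>2$ | $n^{-1}$ | None |
| Half-normal, Weibull with $\alpha=2$ | $n^{-1}\log\log n$ | Exists |
| Exponential, gamma | $n^{-1}\log n$ | Exists |
| Weibull with $\alpha<2$ | $n^{-1}(\log n)^{2/\alpha-1}$ | Exists |
| Pareto with index $\alpha>2$ | $n^{2/\alpha-1}$ | None |

In the Weibull family the threshold is thus exactly $\alpha=2$.

## 5 Conclusion

Under Cramér–von Mises loss, the empirical MRL function can be improved at all continuous distributions with finite variance as soon as $n\ge2$. For $n\ge3$ the improvement keeps the mean value property. Under C2 it is also compatible with any first-order gain that smoothing or modelling can offer, and Theorem 3.3 shows that this fails for two broad classes of tails. Our estimators have jumps, and we leave open whether a continuous estimator can dominate under C1 alone. Other losses and censored data are not covered here.

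## A Auxiliary lemmas

For $t<\omega''$, let $Y$ have the conditional law of $X$ given $X>t$. Write
$$\sigma^2(t)=\operatorname{Var}Y,\qquad\psi_t(y)=E(y-Y)_+,\qquad\zeta(t)=\operatorname{Var}\psi_t(Y).$$
The first assertion below is the known identity mentioned in Section 1.

**Lemma A.1.** *Under C1,*
$$\sigma^2(t)=\frac1{S(t)}\int_t^\infty m^2\,dF,\qquad \zeta(t)\le\frac2{S(t)}\int_t^\infty m^2(x)\Big(1-\frac{S(x)}{S(t)}\Big)dF(x).$$

*Proof.* Put $Q(x)=S(x)/S(t)$. For $x,x'>t$, let $p\le p'$ be the two numbers $Q(x),Q(x')$. Then $\operatorname{Cov}(1\{Y>x\},1\{Y>x'\})=p(1-p')$. Since $\psi_t'=1-Q$,
$$\sigma^2(t)=\iint p(1-p')\,dx\,dx',\qquad \zeta(t)=\iint p(1-p)(1-p')^2\,dx\,dx'.$$
For any $\beta\ge0$, Fubini's theorem and the continuity of $F$ give
$$E[m^2(Y)\beta(Q(Y))]=\iint pp'\int_{p'}^1\frac{\beta(r)}{r^2}\,dr\,dx\,dx'.$$
The integrand equals $p(1-p')$ for $\beta=1$. It equals $p(1-p')^2$ for $\beta(r)=1-r^2$, and $1-r^2\le2(1-r)$. ∎

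**Lemma A.2.** *Under C1, for $1\le k\le n$ in the first formula and $2\le k\le n$ in the second,*
$$\int\Pr\{N(t)=k\}\sigma^2(t)\,dF(t)=\frac1k\sum_{j<k}\mu_j,\qquad \int\Pr\{N(t)=k\}\zeta(t)\,dF(t)\le\frac2k\sum_{j<k}\frac{k-1-j}{k-1}\mu_j.$$

*Proof.* The variables $U_i=S(X_i)$ are uniform, and $N(x)=\#\{i:U_i<S(x)\}$ almost surely. With $b_k(s)=\binom nks^k(1-s)^{n-k}$, the order statistic $U_{(k)}$ has density $kb_k(s)/s$. By Lemma A.1 and Fubini's theorem, the first integral is
$$\int m^2(x)\int_{S(x)}^1\frac{b_k(s)}s\,ds\,dF(x)=\frac1k\int m^2(x)\Pr\{N(x)<k\}\,dF(x).$$
For the second, the inner integrand acquires the factor $2(1-S(x)/s)$. Given $U_{(k)}=s>S(x)$, the count $N(x)$ is binomial with parameters $k-1$ and $S(x)/s$. Hence $1-S(x)/s$ is the conditional mean of $(k-1-N(x))/(k-1)$. ∎

The next lemma records two published inequalities.

**Lemma A.3.** *(a) (Bernstein's inequality; see [17].) Let $\xi_1,\dots,\xi_\nu$ be i.i.d. centred elements of a separable Hilbert space, with $\|\xi_1\|\le b$ and $E\|\xi_1\|^2\le\kappa^2$. For $z>0$, with probability at least $1-2e^{-z}$, their average has norm at most $\kappa\sqrt{2z/\nu}+2bz/\nu$.*

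*(b) (See [14].) For $f\in L^2(0,\infty)$,*
$$\iint\frac{|f(s)f(s')|}{\max(s,s')}\,ds\,ds'\le4\int f^2(s)\,ds.$$

**Lemma A.4.** *Let $\widehat S$ be the empirical survival function of $\nu\le n$ observations from a continuous $F$, and let $L=\log n\ge2$. With probability at least $1-2(n+1)e^{-L^2/16}$,*
$$|\widehat S(t)-S(t)|\le L\sqrt{S(t)/\nu}+L^2/\nu\quad\text{for all }t.\tag{10}$$

*Proof.* At a point where $S=i/\nu$, the scalar Bernstein inequality bounds the probability of $|\nu\widehat S-i|>(L\sqrt i+L^2)/2$ by $2e^{-L^2/16}$. Take the union over $0\le i\le\nu$ and use monotonicity between these points. ∎

## B Proof of Theorem 2.1

Given $N(t)=k\ge1$, the observations above $t$ are $k$ independent copies of $Y$. The conditional squared error is therefore $(1-e_k)^2\sigma^2(t)/k+e_k^2m^2(t)$. Given $N(t)=0$, it is $m^2(t)$. Integration and Lemma A.2 give (2).

When every $e_k$ is zero, the coefficient of $\mu_j$ is at most $3/(j+1)$. The last assertion follows from
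$$E\frac1{N(t)+1}\le\min\Big\{1,\frac1{(n+1)S(t)}\Big\}\le\frac2{1+nS(t)}.\qquad∎$$

## C Proof of Theorem 2.2

Let $2\le\ell\le n$ and $\varepsilon>0$. Suppose that on $\{N(t)=\ell\}$ we add $\varepsilon G$ to $m_n(t)$, where $G$ is the average of $|Y_i-Y_j|/2$ over pairs of the $\ell$ observations above $t$. Condition on $N(t)=\ell$. Using $|x|=2x_+-x$, we get
$$\operatorname{Cov}(\bar Y,G)=\frac{\operatorname{Cov}(Y_1,|Y_1-Y_2|)}\ell=\frac{2\operatorname{Cov}(Y,\psi_t(Y))-\sigma^2(t)}\ell\le\frac{2\zeta(t)-\sigma^2(t)/2}\ell.$$
Jensen's inequality gives $EG^2\le\sigma^2(t)/2$. Since $m_n(t)$ is conditionally unbiased, the conditional squared error changes by $2\varepsilon\operatorname{Cov}(\bar Y,G)+\varepsilon^2EG^2$. By Lemma A.2, the risk changes by at most
$$\frac\varepsilon{\ell^2}\sum_{j<\ell}\mu_j\Big[8\,\frac{\ell-1-j}{\ell-1}-1+\frac{\varepsilon\ell}2\Big].\tag{11}$$

Now take $\ell=n-1$ and $\varepsilon=1/(12n^2)$. The changes in (3) act on disjoint events, so their effects add. By (2) and (11), $\Gamma_n(F)\ge\sum_{j=0}^{n-2}c_j\mu_j$, where
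$$c_j=x_j-\frac{u_j^2}{16}1\{j\ge1\}+\frac\varepsilon{\ell^2}\Big(1-\frac{\varepsilon\ell}2\Big)-\frac{8\varepsilon(n-2-j)}{\ell^2(n-2)},\qquad x_j=\sum_{k=j+1}^{n-1}\frac{u_k(1-u_k/8)}{2k^2}.$$

For $j=n-2$ we have $x_j=0$, $\varepsilon/\ell^2=u_j^2/12$ and $\varepsilon\ell/2\le1/108$. Thus $c_j\ge(107/1296-1/16)u_j^2>u_j^2/100$.

Let $j\le n-3$ and $i=n-1-j\ge2$. Then $u_j\ge i/(n(n-2))$ and $i-1\le i^2/4$. The last term of $c_j$ is therefore at most
$$\frac{n-2}{6(n-1)^2}\,u_j^2$$
in absolute value. This equals $u_j^2/24$ for $n=3$ and is at most $u_j^2/27$ for $n\ge4$.

Put $\delta_k=u_{k-1}-u_k=1/(k(k+1))$. Since $1-u_k/8\ge k/(k+1)$ and $u_{n-1}=0$,
$$x_j\ge\frac12\sum_{k=j+1}^{n-1}u_k\delta_k=\frac14\Big(u_j^2-\sum_{k=j+1}^{n-1}\delta_k^2\Big).$$
The numbers $\delta_k/u_j$ form a probability vector whose largest entry is
$$p=\frac n{(j+2)(n-1-j)}\le\frac n{2(n-1)}.$$
Their sum of squares is at most $\min\{p,\ p^2+(1-p)^2\}$. For $n\ge4$ we have $p\le2/3$, so this minimum is at most $5/9$, and
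$$c_j\ge\Big(\frac19-\frac1{16}-\frac1{27}\Big)u_j^2=\frac5{432}u_j^2>\frac{u_j^2}{100}.$$
For $n=3$ we have $j=0$ and $p=3/4$, so $c_0\ge(1/16-1/24)u_0^2>u_0^2/100$. ∎

## D Proof of Theorem 2.5

Theorem 2.2 covers $n\ge3$. For $n=2$, combine $e_1=1/10$ in (2) with $\ell=2$ and $\varepsilon=1/20$ in (11). The risk changes by at most
$$0.01\mu_1-0.19\mu_0+(7.05\mu_0-0.95\mu_1)/80<0.$$

Let $n=1$, and regard $m_1(t,x)=(x-t)_+$ as a function of $t$ and the observation $x$. Suppose that $\delta(t,x)$ never has larger risk. By convexity, we need not consider randomized estimators.

Fix $F$ satisfying C1. For $F\otimes F$-almost all $a<b$, the dyadic intervals $I_a\ni a$ and $I_b\ni b$ of every length $h=2^{-k}$ have positive mass. For $0<p<1$ and small $h$, put
$$F'=pF(\cdot\mid I_a)+(1-p)F(\cdot\mid I_b).$$
Under $F'$, the error of $m_1$ is at most $b-a+2h$ on $I_a\times I_a$, and at most $p(b-a)+4h$ on the other three squares. Hence $\limsup_{h\to0}R(m_1,F')\le2p^2(b-a)^2$.

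The triangle inequality gives $\iint(\delta-m_1)^2\,dF'dF'\le4R(m_1,F')$. So the $F\otimes F$-averages of $(\delta-m_1)^2$ over $I_a\times I_b$ and $I_b\times I_a$ have upper limit at most $8p(b-a)^2/(1-p)$. As $p$ is arbitrary, they tend to zero. Martingale convergence, applied to $\min\{1,(\delta-m_1)^2\}$, shows that $\delta=m_1$ almost everywhere for $F\otimes F$. The two risks are thus equal at every $F$. ∎

## E Proof of Theorem 3.1

Write $\Gamma=\Gamma_n(F)$, and let $\|\cdot\|_I$ and $\langle\cdot,\cdot\rangle_I$ refer to $L^2(I,dF)$. In Steps 1–4, the constants $C$, the terms $o(1)$ and the requirement that $n$ be large depend neither on $F$ nor on the competitor.

Let $\mathcal E$ be the event that (10) holds for each $\mathcal D_i$ and for the whole sample. By Lemma A.4, $\Pr(\mathcal E^c)\le n^{-100}$.

**Step 1. Linearization on the window.** Suppose that (10) holds for $\mathcal D_0$. Since $n_0S^{(0)}(t)\ge L^3$ for $t\le\tau$, we have $S(t)/S^{(0)}(t)=1+o(1)$ uniformly in that range. Consequently $S\asymp s_j$ on $[t_j,t_{j-1}]$, $nS\ge L^{40}/2$ on $I$, and
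$$\int_I\frac{dF}S\le L,\qquad\int_I\frac{dF}{S^2}\le\frac{2n}{L^{40}}.\tag{12}$$
Define
$$m^\circ(t)=\int_t^\tau\frac{S(x)}{S(t)}\,dx,\qquad B(t)=\int_t^\tau\sqrt{\frac{S(x)}{S(t)}}\,dx.$$
On $[t_j,t_{j-1}]$ we have $m^\circ\le B\le C\sum_{i\le j}2^{(i-j)/2}d_i$, and the integral of $dF/S$ over this interval is bounded. Young's convolution inequality gives
$$\sup_IB\le Cd,\qquad\int_I\frac{B^2}S\,dF\le Cnv.\tag{13}$$

For $t\in I$ put
$$\varphi_x(t)=\frac{(x\wedge\tau-t-m^\circ(t))\,1\{x>t\}}{S(t)}.$$
Let $\bar\varphi_i$ be its average over $x\in\mathcal D_i$. Then
$$S(t)\bar\varphi_i(t)=\int_t^\tau(S^{(i)}-S)\,dx-m^\circ(t)(S^{(i)}-S)(t),$$
and $Z_i-m^\circ=\bar\varphi_iS/S^{(i)}$ wherever $S^{(i)}>0$.

If (10) also holds for $\mathcal D_i$, then $|S^{(i)}-S|\le2L\sqrt{S/n_i}$ up to $\tau$, so $|\bar\varphi_i|\le4LB/\sqrt{n_iS}$. In particular, $\|\bar\varphi_0\|_I\le CL\sqrt{nv/n_0}$. For $i=1,2$, (12) and (13) yield
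$$|Z_i-m^\circ|\le\frac{CLd}{\sqrt{n_iS}},\qquad\|Z_i-m^\circ-\bar\varphi_i\|_I\le\frac{CL^2d}{n_i}\|1/S\|_I\le\frac d{\sqrt n}.\tag{14}$$
On $\mathcal E$ the same bounds hold for the whole-sample versions $Z$ and $\bar\varphi$, with $n$ in place of $n_i$.

By (14), the interval (8) contains $m^\circ(t)$, so $|P-m^\circ|\le CL^2d/\sqrt{nS}$. Thus $Z_1,Z_2,P$ are all within $d$ of $m^\circ$ on $I$, and on $\mathcal E$,
$$\|P-m^\circ\|_I^2+\|Z-m^\circ\|_I^2\le CL^5d^2/n.\tag{15}$$

**Step 2. Comparison with $\Gamma$.** Choose nonrandom points $a'<a$ with $S(a)=8s_0$ and $S(a')=16s_0$. Since $ns_0\asymp L^7$, (5) gives $\int_{a'}^\infty m^2\,dF\le CL^{14}\Gamma$. On $[a',a]$ we have $m\ge m(a)/2$. Together with Lemma A.1, this shows that
$$S(a)\{m^2(a)+\sigma^2(a)\}\le CL^{14}\Gamma.$$
Therefore
$$\mathbb S^2(a)\le E\,\mathbb S_n^2(a)\le S^2(a)m^2(a)+\frac{S(a)\{m^2(a)+\sigma^2(a)\}}n\le\frac{CL^{21}\Gamma}n.$$
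On $\mathcal E$ we have $t_1>a$, so $d_1S(\tau)\le\mathbb S(a)$ and $d_1^2\le CL^7n\Gamma$. On $\mathcal E\cap\mathcal A$ it follows that $d^2\le CL^9n\Gamma$, and the left side of (15) is at most $CL^{14}\Gamma$.

Define the gain from switching and its truncated version by
$$\Lambda=\|\check m_n-m\|_I^2-\|P-m\|_I^2,\qquad\Lambda^\circ=\|Z-m^\circ\|_I^2-\|P-m^\circ\|_I^2.$$
Put $r=\|\check m_n-Z\|_I+\|m-m^\circ\|_I$. On $I$ we have $1\le N\le n-2$. Hence, on $\mathcal E$,
$$0\le m-m^\circ\le\frac{\mathbb S(a)}S,\qquad|\check m_n-Z|\le\frac{\mathbb S_n(\tau)}{S_n}+\frac ZN\le C\,\frac{\mathbb S_n(a)+d/n}S.$$
By (12), $E[r^2;\mathcal E\cap\mathcal A]\le CL^{-19}\Gamma$. On this event both $|\Lambda-\Lambda^\circ|$ and $r\|P-m\|_I$ are at most $Cr(L^7\sqrt\Gamma+r)$. Consequently
$$E\big[|\Lambda-\Lambda^\circ|+r\|P-m\|_I;\ \mathcal E\cap\mathcal A\big]=o(1)\Gamma.\tag{16}$$

**Step 3. Accuracy of the validation.** Condition on a realization of $\mathcal D_0$ that satisfies (7) and (10). For an independent $X$ we have $E\varphi_X=0$. Minkowski's inequality gives $E(X\wedge\tau-t)_+^2\le S(t)B^2(t)$. Thus, for $t\le t'$ in $I$,
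$$E\varphi_X(t)\varphi_X(t')=\frac{\operatorname{Var}(X\wedge\tau\mid X>t')}{S(t)}\le\frac{B^2(t')}{\max\{S(t),S(t')\}}.$$
Use (13), Lemma A.3(b), and (12) together with $\tau-t\le Jd\le2Ld$. For every $f\in L^2(I,dF)$ we obtain
$$E\|\varphi_X\|_I^2\le Cnv,\qquad E\langle f,\varphi_X\rangle_I^2\le Cd^2\|f\|_I^2,\qquad\sup_x\|\varphi_x\|_I\le d\sqrt n/L^{18}.$$

We apply Lemma A.3(a) five times with $z=\eta^{-2}$, recalling that $d/\sqrt n\le\eta^8\sqrt v$. The first three applications give
$$\|\bar\varphi_1\|_I\le C\eta^{-1}\sqrt v,\qquad\|\bar\varphi_2\|_I+\|\bar\varphi_3\|_I\le C\eta^{-5}\sqrt v.$$
Next condition also on $\mathcal D_1$, and take $f=P-Z_1$. The fourth application gives
$$|\langle f,\bar\varphi_2\rangle_I|\le C\eta^3\sqrt v\,\|f\|_I.$$
Finally, condition on $\mathcal D_0,\mathcal D_1,\mathcal D_2$, each satisfying (10). The statistic $T$ is the average over $\mathcal D_3$ of $H=1_If\,(2Z_2-Z_1-P)$, and $|H|\le4d|f|\le8d^2$. The fifth application gives
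$$\Big|T-\int H\,dF\Big|\le C(\eta^3\sqrt v\,\|f\|_I+\eta^6v).$$
All five bounds therefore hold on $\mathcal E\cap\mathcal A$ outside a set of probability at most $10e^{-z}=10L^{-\log L}$. We now work where they hold.

Since $\bar\varphi-\bar\varphi_1=\sum_{i\ne1}(n_i/n)(\bar\varphi_i-\bar\varphi_1)$, the bound for $\bar\varphi_0$ and (14) imply
$$\|Z_1-m^\circ\|_I\le C\eta^{-1}\sqrt v,\qquad\|Z-Z_1\|_I\le C\eta^3\sqrt v.$$
Thus $\Lambda_1=\|Z_1-m^\circ\|_I^2-\|P-m^\circ\|_I^2$ satisfies $|\Lambda_1-\Lambda^\circ|\le C\eta^2v$. Also,
$$\int H\,dF=\Lambda_1+2\langle f,Z_2-m^\circ\rangle_I,\qquad\|f\|_I\le2\|Z_1-m^\circ\|_I+|\Lambda_1|^{1/2}.$$
Combining these relations with (14) and the last two applications gives
$$|T-\Lambda^\circ|\le C\eta^2(v+|\Lambda^\circ|).$$
For large $n$, therefore, $T>\eta v$ implies $\Lambda^\circ\ge0$, and $T\le\eta v$ implies $\Lambda^\circ\le2\eta v$.

On the exceptional set we still have $|\Lambda^\circ|\le CL^{14}\Gamma$, and $L^{14-\log L}\to0$. With (16), this proves
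$$E[\Lambda;\mathcal E\cap\mathcal S]\ge-o(1)\Gamma,\qquad E[\Lambda;\mathcal E\cap(\mathcal A\setminus\mathcal S)]\le2\eta E[v;\mathcal E]+o(1)\Gamma.\tag{17}$$

**Step 4. Proof of (a).** Put $D=t_0-t_J$. On $I$ we always have $|P|\le2D$. The event $t_J\le x<t_0$ requires at least four observations above $x$ and eight at or below it, so its probability is at most $n^{12}S^4(x)F^8(x)$. By Minkowski's inequality and Fubini's theorem,
$$(ED^4)^{1/4}\le n^3\int SF^2\,dx=2n^3\int F\,\mathbb S\,dF\le2n^3\|mF\|.$$
Similarly, $\Pr(t\in I)\le n^4F^4(t)$. The Cauchy–Schwarz inequality and (5) now give
$$E[\|P-m\|_I^2;\mathcal E^c]\le Cn^{6-50}\|mF\|^2=o(1)\Gamma.\tag{18}$$
By (17) and (18),
$$R(m_n^*,F)=R(\check m_n,F)-E[\Lambda;\mathcal S]\le R(m_n,F)-(1-o(1))\Gamma.$$
Choose the absolute constant $n_*$ so that, for $n\ge n_*$, the construction and the preceding estimates are valid and the last $o(1)$ is at most $1/2$. Theorem 2.2 covers $3\le n<n_*$.

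**Step 5. Consequences of C2.** From now on, constants may depend on $F$. Condition C2 gives $w(y+u)\asymp w(y)$ for bounded $u\ge0$, and $w(y+u)\le Aw(y)e^{u^\gamma}$ for all $u\ge0$. Hence, using Lemma A.1,
$$m(q(y))=\int_0^\infty w(y+u)e^{-u}\,du\asymp w(y),\qquad\sigma(q(y))\asymp w(y).$$
Put $W(y)=\int_{y_1}^yw^2$ and $y_*=\eta^{-20}$. The lower bound in C2 shows that $W(L)\to\infty$. We claim that
$$\sup_{y_*-1\le y\le L}w^2(y)\le C\eta^{20}W(L),\qquad W(y_*+2)=o(W(L)).$$
For $y\le L/2$, the first claim follows by integrating the lower bound in C2 over $[y,2y]$. For $y>L/2$, the upper bound in C2 gives $w(y)\le Cw(u)$ for $u\in[y-y_*,y]$, and we integrate over this interval. For the second claim, take $y=y_*+2$ and note that
$$W(y)\le A^2yw^2(y)\log y,\qquad W(L)\ge A^{-2}yw^2(y)\log(L/y).$$

Let $I'=[q(y_*+2),q(L-41\log L)]$. By the claims, the corresponding range of $y$ carries all but $o(W(L))$ of $W(L)$.

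Conditioning on $N(t)$, as in Appendices B and C, bounds the pointwise risks of $m_n$ and $\check m_n$ by $C(\sigma^2+m^2)/(1+nS)$. The region $t\le q(y_1)$ contributes $O(1/n)$ to the integral of this bound, and the region $t>q(L)$ contributes $O(w^2(L)/n)$. Both estimators therefore have risk $o(W(L)/n)$ outside $I'$.

On $I'$ we have $nS\ge L^{41}$, so the pointwise risk of $m_n$ is $(1+o(1))\sigma^2/(nS)$ uniformly. Thus
$$R(m_n,F)\sim\frac1n\int_{I'}\frac{\sigma^2}S\,dF\asymp\frac{W(L)}n.\tag{19}$$
The same argument, with the same $I'$, applies to $m_{n_1}$. It gives $R(m_{n_1},F)\sim R(m_n,F)$.

On $\mathcal E$ we have $I\supset I'$. Moreover, the $d_j$ are the integrals of $w$ over consecutive intervals of length $\log2+o(1)$ contained in $[y_*-1,L]$. It follows that
$$nv\asymp W(L),\qquad d^2\le C\eta^{20}W(L),\qquad d\le C\sqrt L\,d_1.$$
Hence $\mathcal E\subset\mathcal A$ for large $n$, and $\eta E[v;\mathcal E]=o(R(m_n,F))$.

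**Step 6. Proof of (b).** We always have
$$\|m_n^*-m\|^2=\int_{I^c}(\check m_n-m)^2\,dF+\|P-m\|_I^2+\Lambda1_{\mathcal S^c}.$$
On $\mathcal E$, the first and third terms have expectation at most $o(R(m_n,F))$, by Step 5, (17) and $\Gamma\le R(m_n,F)$.

On $\mathcal E$ the interval (8) contains $m^\circ$, so $|P-m|\le|\widehat m_{n_1}-m|+|m-m^\circ|$. Therefore
$$\|P-m\|_I^2\le\|\widehat m_{n_1}-m\|^2+2r\|P-m\|_I.$$
By (16), the second term contributes at most $R(\widehat m_{n_1},F)+o(R(m_n,F))$.

On $\mathcal E^c$, the loss is at most $\|\check m_n-m\|^2+\|P-m\|_I^2$. In view of (18) and Step 5, only the loss of $\check m_n$ on $I'$ remains. There $m\le Cn$ and $0\le\check m_n\le2\max_i(X_i-q(y_1))_+$. Condition C2 implies $E(X-q(y_1))_+^4<\infty$. By the Cauchy–Schwarz inequality, this part contributes $O(n^{-48})$.

This proves the first assertion of (b). Inequality (9) follows from it, from part (a), and from $R(m_{n_1},F)\sim R(m_n,F)$. ∎

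## F Proof of Theorem 3.3

We use a two-point argument of the kind developed for superefficient estimators by Brown and Low [6].

For $0<p\le1/4$ and $0<\varepsilon\le1$, put $x=F^{-1}(1-p)$ and
$$dF'=\frac{1+\varepsilon1_{(x,\infty)}}{1+\varepsilon p}\,dF.$$
Then $F'$ satisfies C1, $1/2\le dF'/dF\le2$, and $\chi^2(F',F)\le\varepsilon^2p$. Its MRL function satisfies $m_{F'}\le4m$. By Theorem 2.1,
$$R(m_n,F')\le6\rho_n(F')\le384\rho_n(F).\tag{20}$$

Let $b(t)=t+m(t)$. If $2p\le S(t)\le3p$, then $b(x)-b(t)\ge(1-p/S(t))m(x)\ge m(x)/2$, and
$$m_{F'}(t)-m(t)=\frac{\varepsilon p\,(b(x)-b(t))}{S(t)+\varepsilon p}\ge\frac{\varepsilon m(x)}8.$$
Write $\Delta=\|m_{F'}-m\|$ and $\lambda=n\varepsilon^2p$, and recall that $M(p)=m(x)$. We obtain $\Delta^2\ge\lambda M^2(p)/(64n)$.

In case (i), the identity $\mathbb S^2(t)=2\int_t^\infty\mathbb S(u)S(u)\,du$ and Fubini's theorem give
$$\int_a^{\omega''}\frac{m^2}S\,dF\le\int_a^{\omega''}m(t)\,dt.$$
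Hence $\rho_n(F)=O(1/n)$. Take $p=1/4$ and $\varepsilon=\sqrt{4\lambda/n}$. In case (ii), take $p=\lambda/n$ and $\varepsilon=1$. Then $\lambda M^2(\lambda/n)\sim\lambda^{1-2/\alpha}M^2(1/n)$, and (6) applies. In both cases we can fix $\lambda$ so large that $\Delta^2\ge4000\rho_n(F)$ for all large $n$.

Suppose that $R(m_n^\dagger,F)/R(m_n,F)\to0$ along a subsequence. By Markov's inequality, the event $\{\|m_n^\dagger-m\|>\Delta/2\}$ has probability tending to zero under $F$. The likelihood ratio of the two samples has second moment at most $(1+\varepsilon^2p)^n\le e^\lambda$, so the probability also tends to zero under $F'$. Since $dF'/dF\ge1/2$,
$$R(m_n^\dagger,F')\ge(1-o(1))\Delta^2/8\ge(500-o(1))\rho_n(F).$$
Together with (20), this contradicts the assumed domination. ∎

## G Proof of Theorem 4.1

By scale equivariance we may take $\theta=1$. Then $\mu_j=1/(n+1)$, and (2) gives the risk of $m_n$.

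By (1), $\widetilde m_{X,2}(t)$ is the average of $m_n(te^{hu})$ with weights $N(te^{hu})K(u)\,du$. Choose $u_0>0$ with $\kappa=\int_{-\infty}^{-u_0}K>0$, and put $t_-=te^{-hu_0}$. The total weight is at least $\kappa N(t_-)$. If $N(t_-)\ge1$, Jensen's inequality gives
$$(\widetilde m_{X,2}(t)-1)^2\le\frac{\Xi}{\kappa N(t_-)},\qquad\Xi=\int N(te^{hu})\{m_n(te^{hu})-1\}^2K(u)\,du.$$
For the mean $\bar E$ of $k$ standard exponential variables, $k^2E(\bar E-1)^4=3+6/k$. Hence $E\,\Xi^2\le9$. Also,
$$E[N^{-2}(t_-);N(t_-)\ge1]\le E\frac6{(N(t_-)+1)(N(t_-)+2)}\le\frac{6e^{2t_-}}{n^2}.$$
By the Cauchy–Schwarz inequality, the event $N(t_-)\ge1$ contributes at most $Ce^{t_-}/n$ to the pointwise risk.

The event $N(t_-)=0$ has probability at most $\exp(-ne^{-t_-})\le e^{t_-}/n$, and on it $0\le\widetilde m_{X,2}(t)\le t$. Put $\lambda=1-e^{-hu_0}\asymp h$. Integrate against $e^{-t}\,dt$, splitting the second contribution at $t=L/2$, to obtain
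$$R(\widetilde m_{X,2},F)\le\frac C{n\lambda}+Ce^{-\sqrt n}+\frac1n\int_{L/2}^\infty(1+t)^2e^{-\lambda t}\,dt.$$
The last integral tends to zero because $\lambda L\asymp L^{1-a}$. The risk is therefore $O(1/(nh))$. ∎
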